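\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf The Best Kernel Risk Bound along Generic Directions\\ in High Dimension Is a Classical Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel ambiguity set built from $M$ samples contains the true distribution at a radius of order $M^{-1/2}$ in any dimension $d$. We determine which risk bounds such sets certify when $d\to\infty$ and $M=d^{\kappa}$, with $\kappa>0$ not an even integer. The cost is bounded and lower semicontinuous, and depends on a fixed number of randomly oriented linear measurements. The data have a concentrated norm and bounded directional moments, as all isotropic log-concave laws do. The best limiting bound is exactly the value of the classical moment problem with $2\lfloor\kappa/2\rfloor$ known moments. The Gaussian kernel with the median heuristic attains it. No data-independent kernel does better while covering the true distribution, and neither does an intersection of polynomially many such balls with fixed radii. For a linear chance constraint, the bound is vacuous if $\kappa<2$ and is Cantelli's bound if $2<\kappa<4$. The lower bound also holds, in a minimax sense, for kernels learned from the data with distribution-free coverage.
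\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose an engineer has recorded $M$ disturbance sequences of length $d$ and wants to bound the probability that a constraint $u^\top X\le 2.5$ is violated. The unit vector $u$ depends on a design that has not been chosen yet. If the disturbances are white Gaussian noise, the probability is $0.006$. From their mean and covariance alone, Cantelli's inequality gives
\[
P(u^\top X>2.5)\le \frac1{1+2.5^2}\approx0.138 .
\]
The engineer does not know the distribution, but has much more than two moments in hand. How much of this gap can a nonparametric description of the ambiguity close?

Zhu, Jitkrittum, Diehl and Sch\"olkopf~\cite{zhu20} proposed to maximize the risk over a ball of kernel mean embeddings. They read the embedding as an infinite vector of moments, compared their bound with Cantelli's in the one-dimensional version of this example, and left open the choice of the radius and the relation to Wasserstein balls. The proposal is attractive in high dimension, because a characteristic kernel determines the whole distribution and its embedding is estimated at a dimension-free rate.

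We show that in the example, for $d^2\ll M\ll d^4$ and most directions $u$, the gap does not close at all. The Gaussian kernel returns $0.138$ in the limit. No kernel chosen in advance returns less, even if an oracle supplies the smallest radius that covers the truth.

\subsubsection*{Kernel and classical moment problems}
Sharp bounds from finitely many moments go back to Chebyshev, Markov and Stieltjes~\cite{akhiezer}; see~\cite{bp,vbc} for multivariate and computational versions. Kernel ambiguity sets were developed in~\cite{staib,zhu20,zhu21}, applied to chance constraints in~\cite{nemmour}, and related to contamination models in~\cite{dellaporta}. Their radius $M^{-1/2}$, which is minimax optimal for estimating the embedding~\cite{cribeiro}, is a main argument for preferring them to Wasserstein balls~\cite{mek}. The radius, however, directly controls only costs of moderate norm in the kernel's Hilbert space. Inverse bounds for smooth test functions are studied in~\cite{pegoraro}.

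The closest earlier result that we know is that of Yan and Zhang~\cite{yan}. They show that two-sample tests with smooth isotropic kernels detect more moments as the sample size passes successive powers of the dimension. Kernel regression has a similar polynomial barrier~\cite{ghorbani,donhauser}, and dimension counting gives regression lower bounds for arbitrary kernels~\cite{hsu}. Those results concern test power or mean-square error. A lower bound on worst-case risk requires a nonnegative measure that lies in the given ball and has an extreme marginal.

Our construction of that measure starts from an idea of Diakonikolas, Kane and Stewart~\cite{dks}, who hide a moment-matching marginal in a random direction of a Gaussian vector. (For moment matching as a certificate, see~\cite{gkk}.) A pairwise-correlation estimate of their kind would give Cantelli's bound only for $M\ll d^2$. We reach the sharp exponent $4$, and non-Gaussian data, by deleting the large eigenvalues of the perturbation's covariance and then restoring positivity. Table~\ref{tab:sets} summarizes the outcome.

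\begin{table}[t]
\caption{Limiting bound on $P(u^\top X>c)$, $c>0$, for generic $u$, from sets that cover $P$, with $M=d^\kappa$ and Assumption~\ref{as:data}}
\label{tab:sets}
\centering
\begin{tabular}{|l|c|c|}
\hline
Ambiguity set & Sample size & Bound\\ \hline\hline
Wasserstein ball & any $\kappa$ & $1$\\ \hline
Best kernel ball & $0<\kappa<2$ & $1$\\ \hline
Best kernel ball & $2<\kappa<4$ & $1/(1+c^2)$\\ \hline
Best kernel ball & $2m<\kappa<2m+2$ & $2m$-moment bound\\ \hline
All half-spaces~\cite{vc} & $\kappa>1$ & true probability\\ \hline
\end{tabular}
\end{table}

The \emph{main contributions} are three theorems on costs that depend on generic low-dimensional projections of data satisfying Assumption~\ref{as:data}. Theorem~\ref{th:lower} is a lower bound for all kernels. Theorem~\ref{th:gauss} shows that the kernel, bandwidth rule and finite program of~\cite{zhu20} attain it at a suitable radius. Theorem~\ref{th:learn} extends the lower bound to learned kernels with distribution-free coverage.

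\subsubsection*{Organization}
Sec.~\ref{sec:prelim} fixes the setting and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:examples} evaluates them in two examples, and Sec.~\ref{sec:concl} concludes. All main proofs are collected in Sec.~\ref{sec:proofs}.

\subsubsection*{Notation}
Limits are taken as $d\to\infty$, and the dependence on $d$ is suppressed. Constants $C$ do not depend on $d$ or on the kernels. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma$ for the standard Gaussian law on $\R^r$, and $\|\cdot\|_{\rm TV}$ for the total variation norm. $\Pr$ refers to all sources of randomness. Kernels and data-dependent rules are jointly measurable, and Hilbert spaces are separable.

\section{Preliminaries on kernel ambiguity sets}\label{sec:prelim}
A positive semidefinite kernel $k_j$ on $\R^d$ has a feature map $\phi_j$ into its reproducing kernel Hilbert space (RKHS). The embedding of a distribution $Q$ is $\mu^j_Q=\int\phi_j\,dQ$, defined when $\int\|\phi_j\|\,dQ<\infty$. The distance between two embeddings is the maximum mean discrepancy~\cite{gretton}. Given a nominal distribution $\hat P$, a \emph{kernel ambiguity set} is
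\begin{equation}\label{eq:set}
\cC=\{Q:\ \|\mu_Q^j-\mu_{\hat P}^j\|\le\epsilon_j,\ j=1,\dots,L\}.
\end{equation}
The case $L=1$ is the ball of~\cite{zhu20}. We impose no boundedness, smoothness or invariance on the kernels. Rank-one kernels $f_j(x)f_j(x')$ give arbitrary generalized moment constraints with tolerances.

Fix an integer $r\ge1$ and a bounded lower semicontinuous function $l:\R^r\to\R$, such as the indicator of the complement of a closed constraint set. Let $U$ be a uniformly random $d\times r$ matrix with orthonormal columns, independent of the data and of $\cC$. The worst-case risk is
\[
W=\sup_{Q\in\cC}\int l(U^\top x)\,dQ(x).
\]
Some genericity of $U$ is necessary for a lower bound: a kernel designed for a known $U$ can discard all other coordinates.

We compare $W$ with the classical moment problem
\begin{equation}\label{eq:V}
V_{2m}=\sup\Big\{\int l\,d\nu:\ \int g\,d\nu=\int g\,d\gamma\ \text{ if }\deg g\le 2m\Big\},
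\end{equation}
where $\nu$ ranges over distributions and $g$ over polynomials on $\R^r$. In particular $V_0=\sup l$.

\begin{assumption}\label{as:data}
The random vector $X\sim P$ in $\R^d$ satisfies
\begin{enumerate}
\item[(i)] $|X|^2/d\to1$ in probability;
\item[(ii)] $\sup_d\sup_{|v|=1}\E|v^\top X|^n<\infty$ for every $n\ge1$.
\end{enumerate}
\end{assumption}
This covers independent standardized coordinates with uniformly bounded moments of each order. It covers all isotropic log-concave laws, for which (i) is proved in~\cite{klartag}. It also covers $N(0,\Sigma)$ with $\tr\Sigma=d$ and bounded $\|\Sigma\|$.

For an integer $m\ge0$, we say that $(M,L)$ satisfies \emph{condition} $\mathrm B(m)$ if $M\to\infty$ and one of the following holds.
\begin{enumerate}
\item[(B1)] $M\le d^{2m+2-\delta}$ and $L\le d^a$ for constants $\delta,a>0$.
\item[(B2)] $M=o(d^{2m+2})$, $L$ is bounded, and the Poincar\'e inequality $\mathrm{Var}_Pf\le C\int|\nabla f|^2dP$ holds for all polynomials $f$.
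\end{enumerate}
The Gaussian examples above satisfy the Poincar\'e inequality.

\section{The kernel moment problem in high dimension}\label{sec:main}
In the first two theorems, $\hat P$ is the empirical distribution of independent samples $x_1,\dots,x_M$ from $P$.

\begin{theorem}[All kernels]\label{th:lower}
Let Assumption~\ref{as:data} and $\mathrm B(m)$ hold. Let the kernels be nonrandom, possibly depending on $P$, $M$ and $l$, and let the embeddings of $P$ exist. Suppose that either
\begin{enumerate}
\item[(a)] the radii are nonrandom, or
\item[(b)] $L=1$ and the radius is any function of the data and $P$.
\end{enumerate}
Then for every $\eta>0$,
\[
\Pr\big(P\in\cC\ \text{ and }\ W<V_{2m}-\eta\big)\to0 .
\]
\end{theorem}
Case (b) includes the oracle radius $\|\mu_P-\mu_{\hat P}\|$. Case (a) shows that a polynomial number of constraints, of whatever degree, cannot replace the missing samples.

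For the converse, take $L=1$ and $k(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. We also consider the finite program of~\cite{zhu20}, with the data as expansion points:
\begin{equation}\label{eq:finite}
W_{\rm fin}=\max\Big\{\sum_{i=1}^M\alpha_il(U^\top x_i):\ \sum_{i=1}^M\alpha_i\delta_{x_i}\in\cC\Big\},
\end{equation}
where $\alpha$ is a probability vector. Clearly $W_{\rm fin}\le W$.

\begin{theorem}[The Gaussian kernel]\label{th:gauss}
Let Assumption~\ref{as:data} hold. Let the bandwidth be a function of the data with $\Pr(1/b\le\sigma^2/d\le b)\to1$ for some $b>1$. Let the radius be nonrandom, with
\[
\sqrt M\,\epsilon\to\infty,\qquad d^m\epsilon\to0 .
\]
Then $\Pr(P\in\cC)\to1$, and $\Pr(W>V_{2m}+\eta)\to0$ for every $\eta>0$. If $\mathrm B(m)$ also holds, then
\[
W\to V_{2m}\quad\text{and}\quad W_{\rm fin}\to V_{2m}\quad\text{in probability.}
\]
\end{theorem}
Such a radius exists exactly when $M/d^{2m}\to\infty$. The median heuristic meets the bandwidth condition, since $|X-X'|^2/d\to2$ in probability for independent copies $X,X'$.

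\begin{remark}
Suppose $\log M/\log d\to\kappa>0$, where $\kappa$ is not an even integer. Both theorems then apply with $m=\lfloor\kappa/2\rfloor$, and one can take $\epsilon=\sqrt{(\log d)/M}$. Under the Poincar\'e inequality, for a single ball, they match on the whole range $d^{2m}\ll M\ll d^{2m+2}$.
\end{remark}

One might hope to escape Theorem~\ref{th:lower} by learning the kernel, or by centering the ball at a fitted model. The next result allows both.

\begin{theorem}[Learned kernels]\label{th:learn}
Let Assumption~\ref{as:data} and $\mathrm B(m)$ hold. Consider a rule that maps $M$ samples to a set~\eqref{eq:set}, where the kernels, the radii and the nominal distribution may all depend on the samples. Suppose that, for every finitely supported sampling distribution, the set contains that distribution with probability at least $1-\alpha$. Fix $\eta>0$.
\begin{enumerate}
\item[(a)] There are finitely supported distributions $P'$, with $\int l(U^\top x)\,d(P'-P)\to0$ in probability, such that for samples from $P'$,
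\[
\liminf\Pr(W\ge V_{2m}-\eta)\ge1-\alpha .
\]
\item[(b)] If $(M^2,L)$ satisfies $\mathrm B(m)$, the same inequality holds for samples from $P$ itself.
\end{enumerate}
\end{theorem}

All the lower bounds rest on one construction, which involves no kernel. Write $U=Z(Z^\top Z)^{-1/2}$, where $Z$ is a $d\times r$ standard Gaussian matrix. Put $\theta=\theta(x)=x/|x|$, with $\theta(0)$ an arbitrary unit vector. For each $x$, the vector $Z^\top\theta$ has law $\gamma$.

\begin{prop}\label{pr:hide}
Let Assumption~\ref{as:data} hold. Fix integers $p\ge0$ and $q\ge2$, and $\delta>0$. Put $\lambda=d^{-(p+1)+\delta}$, or $\lambda=d^{-(p+1)}$ if the Poincar\'e inequality holds. Let $h:\R^r\to\R$ be bounded and orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $p$, with $h\ge-1+2\eta_0$ for some $\eta_0>0$.

Then there are functions $\zeta(Z,x)$ with $-1+\eta_0\le\zeta\le C$ such that
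\begin{equation}\label{eq:close}
\E\int|\zeta-h(Z^\top\theta)|\,dP\to0
\end{equation}
and, for every nonrandom Hilbert-valued function $\psi$ on $\R^d$,
\begin{equation}\label{eq:hide}
\E\Big\|\int\zeta\psi\,dP\Big\|^q\le C\Big(\lambda\int\|\psi\|^2dP\Big)^{q/2}.
\end{equation}
\end{prop}

\begin{remark}
Reweighting $P$ by $1+\zeta$ turns the marginal along $U$ into approximately $(1+h)\gamma$, which may be far from Gaussian. By~\eqref{eq:hide}, it typically moves the mean of any fixed statistic by at most a constant times the standard error of $1/\lambda$ observations. A set wide enough to absorb the sampling error of $M\ll1/\lambda$ observations therefore has room for it.
\end{remark}

\subsection*{Application: linear chance constraints}
Let $r=1$ and $l(y)=\ind\{y>c\}$. With $\mathrm{He}_n$ the monic Hermite polynomials, set
\[
K_m(c)=\sum_{n=0}^m\mathrm{He}_n(c)^2/n! .
\]
If $c$ exceeds the largest zero of $\mathrm{He}_m$, the Chebyshev--Markov--Stieltjes inequalities and their extremal quadratures~\cite{akhiezer} give
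\begin{equation}\label{eq:christoffel}
V_{2m}=1/K_m(c).
\end{equation}
For $m=1$ this is Cantelli's bound. For $m=2$ and $c>1$ it is $2/(3+c^4)$.

At $c=0$ and for even $m$, the same inequalities give $V_{2m}=\frac12+\frac1{2K_m(0)}$, where $K_m(0)\sim\sqrt{2m/\pi}$. Hence the exponent $\kappa$ needed to certify a probability of at most $\frac12+\eta$ is asymptotic to $\pi/(4\eta^2)$ as $\eta\to0$.

\subsection*{Comparison with other ambiguity sets}
A Wasserstein ball of finite order around the empirical distribution is vacuous at every polynomial sample size if it covers $P$. Indeed, for any $M$ fixed points, Assumption~\ref{as:data} and a union bound show that $|X|^2\ge d/2$ and $\max_i|X^\top\theta(x_i)|\le\sqrt d/2$ with probability $1-o(1)$. So the radius is at least $(1-o(1))\sqrt d/2$. For fixed $y\in\R^r$, moving each $x_i$ to $x_i+U(y-U^\top x_i)$ costs $O_{\Pr}(1)$ and produces the risk $l(y)$. For chance constraints with $c>0$, kernel balls are thus strictly better once $M\gg d^2$.

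The barrier is nevertheless not a lack of information in the data. Empirical probabilities converge uniformly over all half-spaces when $M/d\to\infty$~\cite{vc}. The ambiguity set that constrains every half-space recovers the true probability at that sample size.

\section{Numerical examples}\label{sec:examples}
\subsection{A scalar tail probability}
Table~\ref{tab:values} evaluates the limit~\eqref{eq:christoffel}; no simulation is involved. The threshold $c=2.5$ is the one used in~\cite{zhu20}. At that threshold, no exponent below $6$ lets a kernel ball improve on the Gaussian Chernoff bound. For every exponent below $10$, the certificate is at least about $4.9$ times the true probability.

\begin{table}[t]
\caption{Best limiting kernel bound on $P(u^\top X>c)$, $M=d^\kappa$}
\label{tab:values}
\centering
\begin{tabular}{|c||c|c|}
\hline
 & $c=2.5$ & $c=4$\\ \hline\hline
$0<\kappa<2$ & $1$ & $1$\\ \hline
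$2<\kappa<4$ & $0.1379$ & $0.05882$\\ \hline
$4<\kappa<6$ & $0.0475$ & $0.00772$\\ \hline
$6<\kappa<8$ & $0.0312$ & $0.00172$\\ \hline
$8<\kappa<10$ & $0.0304$ & $0.00059$\\ \hline\hline
Chernoff, $e^{-c^2/2}$ & $0.0439$ & $0.00034$\\ \hline
True limit & $0.0062$ & $0.00003$\\ \hline
\end{tabular}
\end{table}

\subsection{A terminal constraint in stochastic control}
Let a linear system with $r$ states be driven by a disturbance sequence $X\sim N(0,I_d)$. If the terminal state has nonsingular covariance, then after centering and whitening it equals $U^\top X$ for a deterministic $U$. Let $l$ indicate the violation of a fixed closed constraint in these coordinates. Build a Gaussian kernel ball from $M$ recorded sequences, using the median heuristic and a radius as in Theorem~\ref{th:gauss}.

By rotation invariance, the law of $W$ does not depend on $U$. Theorem~\ref{th:gauss} therefore holds for every such system, and not only for generic ones. For $d^2\ll M\ll d^4$, the worst-case violation probability converges to the generalized Chebyshev bound $V_2$ of~\cite{bp,vbc}. This is a problem in $r$ variables that uses only the mean and covariance of the terminal state.

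\section{Conclusion}\label{sec:concl}
Along generic directions of data satisfying Assumption~\ref{as:data}, the best kernel ambiguity set carries the information of finitely many moments. Each additional pair of moments costs a factor $d^2$ in sample size, and the Gaussian kernel is already optimal in this sense. We have not determined the limit at the critical sizes $M\asymp d^{2m}$, or the speed of convergence in $d$. The lower bounds also do not apply to balls that are deliberately too small to contain the true distribution.

\begin{thebibliography}{99}
\bibitem{zhu20} J.-J. Zhu, W. Jitkrittum, M. Diehl, and B. Sch\"olkopf, ``Worst-case risk quantification under distributional ambiguity using kernel mean embedding in moment problem,'' arXiv:2004.00166, 2020.
\bibitem{akhiezer} N. I. Akhiezer, \emph{The Classical Moment Problem}. Oliver \& Boyd, 1965.
\bibitem{bp} D. Bertsimas and I. Popescu, ``Optimal inequalities in probability theory: A convex optimization approach,'' \emph{SIAM J. Optim.}, vol.~15, pp.~780--804, 2005.
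\bibitem{vbc} L. Vandenberghe, S. Boyd, and K. Comanor, ``Generalized Chebyshev bounds via semidefinite programming,'' \emph{SIAM Rev.}, vol.~49, pp.~52--64, 2007.
\bibitem{staib} M. Staib and S. Jegelka, ``Distributionally robust optimization and generalization in kernel methods,'' in \emph{NeurIPS}, 2019.
\bibitem{zhu21} J.-J. Zhu, W. Jitkrittum, M. Diehl, and B. Sch\"olkopf, ``Kernel distributionally robust optimization,'' arXiv:2006.06981, 2020.
\bibitem{nemmour} Y. Nemmour, H. Kremer, B. Sch\"olkopf, and J.-J. Zhu, ``Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee,'' arXiv:2204.11564, 2022.
\bibitem{dellaporta} C. Dellaporta, A. Barp, and F.-X. Briol, ``MMD-DRO bridges distributional and contamination robustness,'' arXiv:2612.06064, 2026.
\bibitem{cribeiro} J. Cribeiro-Ramallo, F. Kalinke, and Z. Szab\'o, ``Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD,'' arXiv:2607.24235, 2026.
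\bibitem{mek} P. Mohajerin Esfahani and D. Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric,'' \emph{Math. Program.}, vol.~171, pp.~115--166, 2018.
\bibitem{pegoraro} M. Pegoraro, ``Kernel mean embeddings: universal Fourier families with sharp inverse bounds,'' arXiv:2612.02715, 2026.
\bibitem{yan} J. Yan and X. Zhang, ``Kernel two-sample tests in high dimension: Interplay between moment discrepancy and dimension-and-sample orders,'' arXiv:2201.00073.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, ``Linearized two-layers neural networks in high dimension,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{donhauser} K. Donhauser, M. Wu, and F. Yang, ``How rotational invariance of common kernels prevents generalization in high dimensions,'' arXiv:2104.04244, 2021.
\bibitem{hsu} D. Hsu, ``Dimension lower bounds for linear approaches to function approximation,'' arXiv:2508.13346, 2025.
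\bibitem{dks} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{FOCS}, 2017.
\bibitem{gkk} A. Gollakota, A. R. Klivans, and P. K. Kothari, ``A moment-matching approach to testable learning and a new characterization of Rademacher complexity,'' arXiv:2211.13312, 2022.
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.
\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~723--773, 2012.
\bibitem{klartag} B. Klartag, ``A central limit theorem for convex sets,'' \emph{Invent. Math.}, vol.~168, 2007.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
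\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
\bibitem{esseen} C.-G. Esseen, ``On the concentration function of a sum of independent random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~9, 1968.
\bibitem{kleitman} D. J. Kleitman, ``On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors,'' \emph{Adv. Math.}, vol.~5, 1970. For normed spaces, see also B. Bollob\'as, \emph{Combinatorics}, Cambridge Univ. Press, 1986, Ch.~4.
\end{thebibliography}

\section{Proofs of theoretical results}\label{sec:proofs}
\subsection{Basic estimates}
Let $X,X'\sim P$ be independent. Assumption~\ref{as:data}(ii), applied to the coordinates and then conditionally on $X'$, gives
\[
\E|X|^{2n}\le C_nd^n,\qquad \E(X^\top X')^{2n}\le C_nd^n .
\]
Put $S=\{x:|x|^2\ge d/2\}$ and $\rho=\theta(x)^\top\theta(x')$. Then $P(S)\to1$ and
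\begin{equation}\label{eq:rho}
\iint_{S\times S}\rho^{2n}\,dP\,dP\le C_nd^{-n}.
\end{equation}

We use two standard Gaussian facts~\cite{janson}. First, if $g=\sum_ng_n$ is the decomposition of $g\in L^2(\gamma)$ by Hermite degree, then
\begin{equation}\label{eq:mehler}
\E\,g(Z^\top\theta(x))\,g(Z^\top\theta(x'))=\sum_n\|g_n\|^2\rho^n .
\end{equation}
Second, a polynomial $F$ in $Z$ of degree at most $J$ satisfies, for $q\ge2$,
\begin{equation}\label{eq:hyper}
(\E\|F\|^q)^{2/q}\le(q-1)^J\,\E\|F\|^2 .
\end{equation}
The Hilbert-valued case follows from the scalar one by Minkowski's inequality in $L^{q/2}$.

If $f$ is bounded and Lipschitz and $g$ is bounded, then
\begin{equation}\label{eq:df}
\int f(U^\top x)\,g(Z^\top\theta)\,dP\to\int fg\,d\gamma\quad\text{in probability.}
\end{equation}
This is a form of the Diaconis--Freedman theorem~\cite{df}. To check it, note that $U^\top x=(Z^\top Z/d)^{-1/2}(|x|/\sqrt d)Z^\top\theta$, so $U^\top x$ may be replaced by $Z^\top\theta$. The integral then has mean $\int fg\,d\gamma$. By~\eqref{eq:mehler} and~\eqref{eq:rho}, its variance is at most $C\iint|\rho|\,dP\,dP\to0$.

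\subsection{Proof of Proposition~\ref{pr:hide}}
\begin{proof}
For a square-integrable function $\xi(Z,x)$, let $A_\xi$ be the positive trace-class operator on $L^2(P)$ with kernel $\E\,\xi(Z,x)\xi(Z,x')$. Expanding the values of $\psi$ in an orthonormal basis gives
\begin{equation}\label{eq:op}
\E\Big\|\int\xi\psi\,dP\Big\|^2\le\|A_\xi\|\int\|\psi\|^2dP .
\end{equation}

\emph{Step 1: splitting by degree.} Let $J=2q(p+1)$ and $\tilde h=\sum_{p<n\le J}h_n$. Define
\[
\xi=\ind_S\,\tilde h(Z^\top\theta),\qquad \xi'=\ind_S\,(h-\tilde h)(Z^\top\theta).
\]
By~\eqref{eq:mehler}, the kernels of $A=A_\xi$ and $A_{\xi'}$ are bounded on $S\times S$ by $C|\rho|^{p+1}$ and $C|\rho|^{J}$, and they vanish elsewhere. So~\eqref{eq:rho} gives
\begin{equation}\label{eq:hs}
\|A\|_{\rm HS}^2\le Cd^{-(p+1)},\qquad\|A_{\xi'}\|\le Cd^{-J/2},
\end{equation}
where HS denotes the Hilbert--Schmidt norm.

\emph{Step 2: removing the large eigenvalues.} We find $\delta'>0$ and a finite-rank orthogonal projection $\Pi$ on $L^2(P)$ with
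\begin{equation}\label{eq:Pi}
\|(I-\Pi)A(I-\Pi)\|\le C\lambda,\qquad\tr(\Pi A)\le Cd^{-\delta'} .
\end{equation}
In the general case, project onto the eigenvectors of $A$ with eigenvalues above $\lambda$. These eigenvalues sum to at most $\|A\|_{\rm HS}^2/\lambda\le Cd^{-\delta}$.

In the Poincar\'e case, project onto the span of the functions $\ind_S|x|^{-n}g(x)$, where $n\le J$ and $g$ is a polynomial of degree at most $p$. The rank is at most $Cd^p$, so
\[
\tr(\Pi A)\le Cd^{p/2}\|A\|_{\rm HS}\le Cd^{-1/2}.
\]
Moreover $A=\sum_{p<n\le J}\|h_n\|^2T_nT_n^*$, where $T_n\Gamma=\ind_S\langle\Gamma,\theta^{\otimes n}\rangle$ for tensors $\Gamma$ of order $n$. Let $|\Gamma|=1$ and $f(x)=\langle\Gamma,x^{\otimes n}\rangle$. Choosing coefficients from the top degree downward, we find $g$ of degree at most $p$ such that $\int\nabla^i(f-g)\,dP=0$ for $0\le i\le p$. Applying the Poincar\'e inequality entrywise, $p+1$ times, gives
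\[
\int(f-g)^2dP\le C\int|\nabla^{p+1}f|^2dP\le Cd^{\,n-p-1}.
\]
Hence $\|(I-\Pi)T_n\Gamma\|^2\le(2/d)^n\int(f-g)^2dP\le Cd^{-(p+1)}$. This proves~\eqref{eq:Pi}.

Let $(e_i)$ be an orthonormal basis of the range of $\Pi$, and put
\[
s(Z,x)=\sum_ie_i(x)\int\xi(Z,x')e_i(x')\,dP(x').
\]
Then $A_{\xi-s}=(I-\Pi)A(I-\Pi)$ and $\E\int s^2dP=\tr(\Pi A)$. For every $x$, the function $s(\cdot,x)$ is a polynomial of degree at most $J$.

\emph{Step 3: restoring positivity.} Let
\[
S'=\{x\in S:\ \E\,s(Z,x)^2\le d^{-\delta'/2}\}.
\]
This set does not depend on $Z$, and $P(S')\to1$ by Markov's inequality. Define
\[
\zeta=\ind_{S'}\big(h(Z^\top\theta)-s\,\ind\{|s|\le\eta_0\}\big).
\]
Since $h$ has mean zero, $\eta_0\le1/2$. The pointwise bounds on $\zeta$ follow, and~\eqref{eq:close} follows from~\eqref{eq:Pi}.

\emph{Step 4: the moment bound.} Normalize $\int\|\psi\|^2dP=1$. The identity
\[
\zeta=\ind_{S'}\big((\xi-s)+\xi'+s\,\ind\{|s|>\eta_0\}\big)
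\]
splits $\int\zeta\psi\,dP$ into three terms $F_1+F_2+F_3$.

The term $F_1$ is a polynomial in $Z$ of degree at most $J$. Apply~\eqref{eq:op} to $\ind_{S'}\psi$, and then use~\eqref{eq:Pi} and~\eqref{eq:hyper}. This gives $\E\|F_1\|^q\le C\lambda^{q/2}$.

Next, $\E\|F_2\|^2\le Cd^{-J/2}$ by~\eqref{eq:op} and~\eqref{eq:hs}. The Cauchy--Schwarz and Jensen inequalities give $\E\|F_2\|^{2q-2}\le\int|h-\tilde h|^{2q-2}d\gamma\le C$. Therefore
\[
\E\|F_2\|^q\le\big(\E\|F_2\|^2\,\E\|F_2\|^{2q-2}\big)^{1/2}\le Cd^{-J/4}\le C\lambda^{q/2}.
\]

Finally, for every fixed $q'\ge q$, the same two inequalities and~\eqref{eq:hyper} give
\[
\E\|F_3\|^q\le\eta_0^{\,q-q'}\sup_{x\in S'}\E|s(Z,x)|^{q'}\le C_{q'}d^{-q'\delta'/4}.
\]
A large enough $q'$ makes this at most $C\lambda^{q/2}$, which proves~\eqref{eq:hide}.
\end{proof}

\subsection{Stability of the classical moment problem}
\begin{lemma}\label{le:moment}
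Let $\eta>0$.
\begin{enumerate}
\item[(i)] If the moments of degrees $0,\dots,2m$ of a positive measure $\nu$ on $\R^r$ are close enough to those of $\gamma$, then $\int l\,d\nu\le V_{2m}+\eta$.
\item[(ii)] There are a bounded Lipschitz function $l_0\le l$ and a bounded function $h$ with $\inf h>-1$, orthogonal to all polynomials of degree at most $2m+1$, such that $\int l_0(1+h)\,d\gamma\ge V_{2m}-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $p$ and $t\in(0,1)$. Consider polynomials $g$ of degree at most $p$, set to zero outside the unit ball. The map from $g$ to the moments of $g\gamma$ of degree at most $p$ is a linear bijection. So if those moments of $\nu$ are close enough to the Gaussian ones, there is a $g$ with $|g|\le t/2$ for which
\begin{equation}\label{eq:repair}
(1-t)\nu+(t+g)\gamma
\end{equation}
has exactly the Gaussian moments up to degree $p$. This measure is within $4t$ of $\nu$ in total variation. Taking $p=2m$ proves (i).

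For (ii), put $p=2m+1$ and take $\nu$ nearly optimal in~\eqref{eq:V}. Since $l$ is an increasing limit of bounded Lipschitz functions, we can choose $l_0\le l$ with $\int l_0\,d\nu>V_{2m}-\eta/2$. Fix $t$ with $4t\|l_0\|_\infty<\eta/4$. We modify $\nu$ three times.

First, restrict it to a large ball. The error in the moments of degree $p$ is now a finite symmetric tensor. As $p$ is odd, the required correction can be written as a finite sum $\sum_iv_i^{\otimes p}$. Second, add the mass $T^{-p}$ at each point $Tv_i$. This corrects degree $p$ and changes the lower moments by $O(1/T)$. Third, convolve with the uniform law on a small ball.

The result has a bounded density of compact support. Its moment errors up to degree $p$, and the change in $\int l_0\,d\nu$, can be made arbitrarily small. Apply~\eqref{eq:repair}, and let $1+h\ge t/2$ be the resulting density with respect to $\gamma$.
\end{proof}

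\subsection{Coverage bounds the variance of the features}
An arbitrary kernel can have a huge variance caused by events that are never sampled. The next lemma discards one small set for all $L$ kernels at once. Its second half adapts Esseen's characteristic function method~\cite{esseen}.

\begin{lemma}\label{le:cover}
Let $X_1,\dots,X_n\sim P$ be independent. Suppose that, for some fixed vectors $b_j$ and numbers $s_j\ge0$,
\[
\Pr\Big(\Big\|\sum_i\phi_j(X_i)-b_j\Big\|\le s_j/2\ \text{ for all }j\Big)\ge\beta>0 .
\]
Then there is a set $B$ with $P(B^c)\le C_\beta/n$ such that, for all $j$,
\[
\iint_{B\times B}\|\phi_j(x)-\phi_j(x')\|^2dP\,dP\le C_\beta s_j^2/n .
\]
The constant $C_\beta$ depends only on $\beta$.
\end{lemma}
\begin{proof}
Take an independent copy $(X_i')$ and set $Y_{ij}=\phi_j(X_i)-\phi_j(X_i')$. With probability at least $\beta^2$, we have $\|\sum_iY_{ij}\|\le s_j$ for all $j$. We claim that
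\begin{align}
\pi_0:=\Pr(\|Y_{1j}\|>s_j\text{ for some }j)&\le C_\beta/n,\label{eq:big}\\
\E\min(\|Y_{1j}\|^2,s_j^2)&\le C_\beta s_j^2/n.\label{eq:small}
\end{align}
It suffices to treat $s_j>0$, since we can enlarge every $s_j$ slightly and pass to the limit.

Give the product of the Hilbert spaces the norm $\max_j\|v_j\|/s_j$. Kleitman's theorem~\cite{kleitman} states that, for $K$ vectors of norm greater than one in a normed space, at most $\binom K{\lfloor K/2\rfloor}$ of the $2^K$ signed sums lie in a given closed unit ball. This fraction is at most $(K+1)^{-1/2}$. The vectors $(Y_{ij})_j$ are independent and symmetric, and the number $K$ of them with norm above one is binomial with parameters $n,\pi_0$. Inserting independent random signs gives
\[
\beta^2\le\E(K+1)^{-1/2}\le\big(\E(K+1)^{-1}\big)^{1/2}\le(n\pi_0)^{-1/2}.
\]
This proves~\eqref{eq:big}.

Now fix $j$. Let $G$ be an independent linear Gaussian process on the $j$th RKHS, with $G(v)\sim N(0,\|v\|^2/s_j^2)$. Put
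\[
a(G)=\E[1-\cos G(Y_{1j})\mid G].
\]
Then $1-a(G)$ is the squared modulus of a characteristic function, so $0\le a(G)\le1$. Hence
\[
\frac{\beta^2}2\le\E\,e^{-\|\sum_iY_{ij}\|^2/(2s_j^2)}=\E(1-a(G))^n\le\E\,e^{-na(G)}.
\]
So the event $E=\{na(G)\le\log(4/\beta^2)\}$ has probability at least $\beta^2/4$.

For a standard normal variable $g$, all $u>0$ and all $t\in(0,1)$,
\[
\Pr\big(1-\cos(ug)\le t\min(u^2,1)\big)\le C\sqrt t .
\]
Indeed, on this event $g$ lies within $C\sqrt t\min(1,1/u)$ of the lattice $(2\pi/u)\mathbb Z$. Choose $t$ so that $C\sqrt t\le\beta^2/8$. Then for every fixed $v$,
\[
\E\big[\ind_E(1-\cos G(v))\big]\ge\tfrac18\beta^2t\min(\|v\|^2/s_j^2,1).
\]
Average over $v=Y_{1j}$. The left side becomes $\E[\ind_Ea(G)]\le\log(4/\beta^2)/n$, which proves~\eqref{eq:small}.

By Fubini's theorem there is a point $x_0$ for which
\[
B=\{x:\ \|\phi_j(x)-\phi_j(x_0)\|\le s_j\text{ for all }j\}
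\]
has $P(B^c)\le\pi_0$. On $B\times B$ we have $\|Y_{1j}\|^2\le4\min(\|Y_{1j}\|^2,s_j^2)$, so~\eqref{eq:small} finishes the proof.
\end{proof}

\subsection{Placing a bad distribution in the ambiguity set}
\begin{lemma}\label{le:insert}
Let Assumption~\ref{as:data} hold and let $(N,L)$ satisfy $\mathrm B(m)$. Fix $t\in(0,1)$, a constant $C_0$ and a sequence $o_d\to0$. Suppose that the kernels, numbers $\epsilon_j\ge0$, a set $B$ and a distribution $\bar P$ are nonrandom, that the embeddings of $\bar P$ exist, and that
\begin{gather*}
P(B^c)+\|\bar P-P\|_{\rm TV}\le o_d,\\
\iint_{B\times B}\|\phi_j(x)-\phi_j(x')\|^2dP\,dP\le C_0N\epsilon_j^2\quad\text{for all }j.
\end{gather*}
Then, with probability $1-o(1)$ over $Z$, there is a distribution $R$ such that
\[
\|\mu_R^j-\mu_{\bar P}^j\|\le t\epsilon_j\ \text{ for all }j,\qquad\int l(U^\top x)\,dR\ge V_{2m}-t .
\]
The $o(1)$ is uniform over the kernels, the $\epsilon_j$, $B$ and $\bar P$.
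\end{lemma}
\begin{proof}
Take $l_0$ and $h$ from Lemma~\ref{le:moment}(ii) with $\eta=t/2$. Take $\zeta$ from Proposition~\ref{pr:hide} with $p=2m+1$, choosing its parameters so that
\begin{equation}\label{eq:param}
L(N\lambda)^{q/2}\to0 .
\end{equation}
Under (B1), use $\delta/2$ in the proposition and $q>4a/\delta$. Under (B2), use $q=2$.

Remove from $B$ the points where the density of the absolutely continuous part of $\bar P$, with respect to $P$, is below $1-\eta_0/2$. We still have $P(B)\to1$ uniformly. Let $\bar\zeta$ and $\bar\phi_j$ be the means of $\zeta$ and $\phi_j$ under $P(\cdot\mid B)$, and set
\[
R=\bar P+(\zeta-\bar\zeta)\ind_BP .
\]
This measure has mass one. Since $\zeta$ is bounded, \eqref{eq:hide} with $\psi=1$ shows that $\bar\zeta\to0$ in probability. When $|\bar\zeta|\le\eta_0/2$, the measure $R$ is nonnegative.

With $\psi_j=\ind_B(\phi_j-\bar\phi_j)$, we have
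\[
\mu_R^j-\mu^j_{\bar P}=\int\zeta\psi_j\,dP,\qquad\int\|\psi_j\|^2dP\le C_0N\epsilon_j^2,
\]
where the inequality holds once $P(B)\ge1/2$. If $\epsilon_j=0$, the difference of the embeddings vanishes. For the other indices, use~\eqref{eq:hide}, Markov's inequality and a union bound. The probability that some difference exceeds $t\epsilon_j$ is at most $CL(N\lambda)^{q/2}$, which tends to zero by~\eqref{eq:param}.

Finally, $\|R-(1+\zeta)P\|_{\rm TV}\to0$ in probability. By~\eqref{eq:close} and~\eqref{eq:df},
\[
\int l_0(U^\top x)\,dR\to\int l_0(1+h)\,d\gamma\ge V_{2m}-t/2 .
\]
All these estimates depend on the kernels, $\epsilon_j$, $B$ and $\bar P$ only through $C_0$ and $o_d$.
\end{proof}

The lemma is used as follows. Suppose that $\bar P\in\cC$ and that the radii of $\cC$ are at least the $\epsilon_j$. Then $Q=(1-t)R+t\hat P$ also lies in $\cC$, because each of its distances to $\hat P$ is at most $(1-t)(1+t)$ times the radius. Therefore
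\begin{equation}\label{eq:mix}
W\ge V_{2m}-t(1+2\|l\|_\infty).
\end{equation}
In the proofs of Theorems~\ref{th:lower} and~\ref{th:learn}, we fix $t$ with $t(1+2\|l\|_\infty)\le\eta$.

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Fix $\beta\in(0,1)$. It suffices to bound the probability in the theorem by $\beta+o(1)$.

(a) If $\Pr(P\in\cC)<\beta$, there is nothing to prove. Otherwise Lemma~\ref{le:cover} applies with $n=M$, $b_j=M\mu_P^j$ and $s_j=2M\epsilon_j$. It supplies the hypotheses of Lemma~\ref{le:insert} with $N=M$ and $\bar P=P$. So, outside an event of probability $o(1)$, the inclusion $P\in\cC$ implies~\eqref{eq:mix}.

(b) Let $\Delta=\|\mu_P-\mu_{\hat P}\|$, and let $\epsilon_\beta$ be its lower $\beta$-quantile. Then $\Pr(\Delta\le\epsilon_\beta)\ge\beta$ and $\Pr(\Delta<\epsilon_\beta)\le\beta$. Apply the two lemmas as in (a), with the nonrandom number $\epsilon_\beta$. If $P\in\cC$ and $\Delta\ge\epsilon_\beta$, the actual radius is at least $\epsilon_\beta$. In that case~\eqref{eq:mix} holds, again outside an event of probability $o(1)$.
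\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}
\begin{proof}
We work on the event $1/b\le\sigma^2/d\le b$.

\emph{Coverage.} Let $\omega\sim N(0,I_d)$. The map $\phi_s(x)=e^{\mathrm i s\,\omega^\top x/\sqrt d}$, with values in $L^2(\omega)$, is a feature map for the bandwidth $\sqrt d/s$. Let $\phi_*(x)$ be the curve $s\mapsto\phi_s(x)$ in the Sobolev space $H^1([b^{-1/2},b^{1/2}];L^2(\omega))$, regarded as a real Hilbert space. Then $\|\phi_*(x)\|^2\le C(1+|x|^2/d)$, so $\int\|\phi_*\|^2dP\le C$. The one-dimensional Sobolev inequality gives, for all admissible bandwidths at once,
\begin{equation}\label{eq:dom}
\|\mu_Q-\mu_{Q'}\|\le C\Big\|\int\phi_*\,d(Q-Q')\Big\|
\end{equation}
whenever $Q$ and $Q'$ have finite first moments. In particular,
\[
\Delta=\|\mu_P-\mu_{\hat P}\|=O_{\Pr}(M^{-1/2})=o_{\Pr}(\epsilon).
\]
So $\Pr(P\in\cC)\to1$.

\emph{Upper bound.} The case $m=0$ is trivial, so let $m\ge1$. Put
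\[
w(x)=e^{(d-|x|^2)/(2\sigma^2)},\qquad\tau(x)=|x|^2/d .
\]
Then $w\le C$ and $|w-1|\le C|\tau-1|$. The kernel has the expansion
\[
k(x,x')=e^{-d/\sigma^2}w(x)w(x')\sum_{n\ge0}\frac{\langle x^{\otimes n},x'^{\otimes n}\rangle}{\sigma^{2n}n!}.
\]
So $w\,\langle\Gamma,x^{\otimes n}\rangle$ belongs to the RKHS, with norm at most $C_nd^{n/2}|\Gamma|$.

A monomial $g(U^\top x)$ corresponds to a tensor of norm one. The function $\tau^i$ corresponds to $(I_d/d)^{\otimes i}$, which has order $2i$ and norm $d^{-i/2}$. Hence the functions
\[
w\,g(U^\top x)\quad(\deg g\le2m)\qquad\text{and}\qquad w\,(\tau-1)^2
\]
have RKHS norm at most $Cd^m$. Their integrals under any $Q\in\cC$ differ from those under $P$ by at most $Cd^m(\epsilon+\Delta)=o_{\Pr}(1)$.

Assumption~\ref{as:data} gives $\int(\tau-1)^2dP\to0$. It also bounds all moments of $U^\top X$ uniformly in $U$, so~\eqref{eq:df} extends by truncation to polynomials of $U^\top x$. Writing $\tilde Q=wQ$, we conclude that, uniformly over $Q\in\cC$,
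\begin{align}
\int g(U^\top x)\,d\tilde Q&=\int g\,d\gamma+o_{\Pr}(1),\label{eq:mom}\\
\int(\tau-1)^2d\tilde Q&=o_{\Pr}(1).\label{eq:shell}
\end{align}
In particular, $\tilde Q$ has mass $1+o_{\Pr}(1)$.

Fix $t>0$. On the shell $\{|\tau-1|\le t\}$, the measures $Q$ and $\tilde Q$ differ by at most $Ct$ in total variation. By~\eqref{eq:shell}, $\tilde Q$ gives mass $o_{\Pr}(1)$ to the complement. Comparing total masses, $Q$ gives the complement mass at most $Ct+o_{\Pr}(1)$. Since $t$ is arbitrary,
\[
\sup_{Q\in\cC}\|Q-\tilde Q\|_{\rm TV}=o_{\Pr}(1).
\]
By~\eqref{eq:mom}, Lemma~\ref{le:moment}(i) applies to the image of $\tilde Q$ under $U^\top$. This yields $W\le V_{2m}+o_{\Pr}(1)$.

\emph{Lower bound.} Assume $\mathrm B(m)$ and fix $\eta>0$. Take $l_0,h$ from Lemma~\ref{le:moment}(ii). Take $\zeta$ from Proposition~\ref{pr:hide} with $p=2m+1$, $q=2$ and $M\lambda\to0$. Put
\[
\zeta_i=\zeta(Z,x_i),\quad\hat\zeta=\frac1M\sum_i\zeta_i,\quad\alpha_i=\frac{1+\zeta_i}{M(1+\hat\zeta)} .
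\]
The $\alpha_i$ form a probability vector. Conditioning on $Z$ and using~\eqref{eq:hide}, we obtain
\[
\E\,\hat\zeta^2+\E\Big\|\frac1M\sum_i\zeta_i\phi_*(x_i)\Big\|^2\le\frac CM+C\lambda=O(1/M).
\]
Since $\alpha_i-1/M=(\zeta_i-\hat\zeta)/(M(1+\hat\zeta))$, inequality~\eqref{eq:dom} puts $\sum_i\alpha_i\delta_{x_i}$ within $O_{\Pr}(M^{-1/2})$ of $\hat P$. So $\alpha$ is feasible in~\eqref{eq:finite} with probability tending to one. By the conditional law of large numbers, \eqref{eq:close} and~\eqref{eq:df},
\[
\sum_i\alpha_il_0(U^\top x_i)\to\int l_0(1+h)\,d\gamma\ge V_{2m}-\eta
\]
in probability. As $l\ge l_0$ and $W_{\rm fin}\le W$, both limits follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th:learn}}
\begin{proof}
We sample from a random finite population. Its unobserved part remains random after the kernels have been learned.

Let $N=\lceil(Md^{2m+2})^{1/2}\rceil$. Then $N/M\to\infty$, and $(N,L)$ satisfies $\mathrm B(m)$ for large $d$. Draw $X_1,\dots,X_N$ independently from $P$, and let $P'$ be their empirical distribution. Produce the data by drawing $M$ indices uniformly with replacement. Given the population, the data are independent samples from $P'$, so $\Pr(P'\in\cC)\ge1-\alpha$.

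Let $\mathcal F$ be generated by the drawn indices and the data. Given $\mathcal F$, the set $\cC$ is fixed, and the $n\ge N-M$ unobserved points are independent with law $P$. Fix $\beta>0$. With probability at least $1-\alpha-\beta$,
\begin{equation}\label{eq:cond}
\Pr(P'\in\cC\mid\mathcal F)\ge\beta .
\end{equation}
Condition on such an outcome of $\mathcal F$.

The inclusion $P'\in\cC$ confines the sum of $\phi_j$ over the unobserved points to a fixed ball of radius $N\epsilon_j$, for every $j$. Lemma~\ref{le:cover}, with $s_j=2N\epsilon_j$, therefore provides a set $B$ as required in Lemma~\ref{le:insert}.

It remains to find $\bar P\in\cC$ close to $P$. Let $E$ be the event that $P'\in\cC$ and $\max_{i,j}\|\phi_j(X_i)\|\le T$. For $T$ large enough, its conditional probability is at least $\beta/2$. Define $\bar P=\E[P'\mid\mathcal F,E]$. Its embeddings exist, and $\bar P\in\cC$ by Jensen's inequality.

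The event $E$ is symmetric in the unobserved points. Given $E$, each of them therefore has the same density with respect to $P$, namely
\[
g(x)=\Pr(E\mid\mathcal F,X_i=x)/\Pr(E\mid\mathcal F).
\]
The centered conditional expectations of $\ind_E$ given the individual unobserved points are orthogonal projections onto mutually orthogonal subspaces. Bessel's inequality gives
\[
n\int(g-1)^2dP\le\frac1{\Pr(E\mid\mathcal F)}\le\frac2\beta .
\]
The measure $\bar P$ equals $(n/N)gP$ plus a positive measure of mass at most $M/N$. Hence
\[
\|\bar P-P\|_{\rm TV}\le2M/N+\sqrt{2/(\beta n)}\to0 .
\]

The matrix $Z$ is independent of $\mathcal F$. So Lemma~\ref{le:insert} and~\eqref{eq:mix} show that $\Pr(W\ge V_{2m}-\eta\mid\mathcal F)=1-o(1)$, uniformly over the outcomes satisfying~\eqref{eq:cond}. Since $\beta$ is arbitrary,
\begin{equation}\label{eq:avg}
\Pr(W\ge V_{2m}-\eta)\ge1-\alpha-o(1).
\end{equation}

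(a) We have $\E|\int l(U^\top x)\,d(P'-P)|\le\|l\|_\infty/\sqrt N$. So, for populations outside a set of probability $o(1)$, the same expectation over $U$ alone is at most $N^{-1/4}$. The probability in~\eqref{eq:avg} is an average over populations. Hence one of these populations satisfies~\eqref{eq:avg} conditionally. Take its empirical distribution as $P'$.

(b) Run the argument with $N=\lceil Md^{m+1}\rceil$ instead. Then $(N,L)$ satisfies $\mathrm B(m)$ and $M^2/N\to0$. The drawn indices are distinct with probability $1-o(1)$, and given this event the data are independent with law $P$. So~\eqref{eq:avg} holds for samples from $P$.
\end{proof}

\end{document}
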